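# Optimal constants for quadratic forms under a Bernstein moment assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Hanson–Wright inequality with optimal leading constants for independent random variables whose squares obey Bernstein's moment condition. The variables may be skewed, sparse and heteroscedastic. The inequality follows from a two-sided, dimension-free comparison between the logarithmic Laplace transform of the quadratic form and that of the Gaussian chaos with the same variances.

## 1. Concentration of a quadratic form with optimal constants

Let $A=(a_{ij})$ be a nonzero symmetric $n\times n$ matrix. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^T$ have independent centered coordinates, with variances $\sigma_i^2>0$ and third moments $m_i=\mathbb E\xi_i^3$. This note studies the deviations of
$$Z=\boldsymbol\xi^TA\boldsymbol\xi-\mathbb E[\boldsymbol\xi^TA\boldsymbol\xi].$$
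Put $D_\sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{2,\infty}\le\|A\|$ for the largest Euclidean norm of a row. The letter $C$ denotes absolute constants, and $C_\theta$ denotes constants depending only on $\theta$.

The benchmark is the variable $Z_G$, defined like $Z$ but with independent $N(0,\sigma_i^2)$ coordinates.

**Proposition 1** (Gaussian chaos, see [2, Example 2.12]). *For $x>0$, with probability at least $1-e^{-x}$,*
$$Z_G\le 2\|D_\sigma AD_\sigma\|_F\sqrt x+2\|D_\sigma AD_\sigma\|\,x .$$

For coordinates with subgaussian norm at most $K$, the Hanson–Wright inequality [7, 12] gives the bound $CK^2(\|A\|_F\sqrt x+\|A\|x)$, which ignores the variances. Bellec [1] recovered one of the two factors $D_\sigma$ under the following condition.

**Assumption 1.** For some $K>0$, all $i$ and all integers $k\ge2$,
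$$\mathbb E\xi_i^{2k}\le\tfrac12\,k!\,\sigma_i^2K^{2(k-1)}.$$

(The statement in [1] also lists $k=1$. That case must be omitted, since it would force $\sigma_i=0$.)

**Example 1.** The assumption holds if $|\xi_i|\le K$, or if $\xi_i$ is Gaussian with $3\sigma_i^2\le K^2$. It is preserved, with the same $K$, when $\xi_i$ is multiplied by an independent Bernoulli variable.

**Proposition 2** (Bellec [1]). *Under Assumption 1, with probability at least $1-e^{-x}$,*
$$Z\le 8\sqrt3\,K\|AD_\sigma\|_F\sqrt x+256K^2\|A\|x .$$

Define
$$v=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2+K^2\sum_i a_{ii}^2\sigma_i^2 .$$
Then $\operatorname{Var}Z\le v\le2K^2\|AD_\sigma\|_F^2$. If $A$ is diagonal-free, $v=\operatorname{Var}Z$. If $A$ is diagonal, $v$ is the variance factor in the classical Bernstein inequality. Replacing a general matrix by its symmetric part increases neither $v$ nor $\|A\|$, so symmetry is no restriction.

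Two lines of work come closest to our results.

- For subgaussian variables multiplied by Bernoulli masks, Zhou [14] obtained a variance term of the form $\sqrt{vx}$ up to an unspecified constant. Extensions and Bennett-type refinements, again with unspecified constants, are in [3, 8].
- Sharp constants were found by Hsu, Kakade and Zhang [9] for positive semidefinite $A$, in terms of the subgaussian proxy. Skórski [13] recently found them for every symmetric $A$ when $\mathbb E\xi_i^2=1$ and $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$. This hypothesis forces $m_i=0$ and $\mathbb E\xi_i^4\le3$, so it excludes skewed variables and very sparse ones.

Our main theorem gives the correct variance term together with sharp constants, under Assumption 1 alone.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds, and put*
$$c=K^2\max\big(2\|A\|,\ C_0\|A\|_{2,\infty}\big).$$
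*Then for all $t,x>0$,*
$$\mathbb P(Z>t)\le\exp\Big(-\frac{t^2}{2(v+ct)}\Big),\qquad \mathbb P\big(Z>\sqrt{2vx}+cx\big)\le e^{-x}.$$

Thus the variance term is $\sqrt{2vx}$ for every matrix. As soon as $\|A\|_{2,\infty}\le2\|A\|/C_0$, the whole bound reads
$$Z\le\sqrt{2vx}+2K^2\|A\|x .$$
Theorem 3 is derived from the next result, which bounds the Laplace transform from both sides for each individual distribution.

**Theorem 4.** *Suppose that Assumption 1 holds. Let $\theta\in(0,1)$, and let $\lambda\in\mathbb R$ satisfy $b:=2K^2|\lambda|\|A\|\le\theta$. Then*
$$\Big|\log\mathbb Ee^{\lambda Z}-\log\mathbb Ee^{\lambda Z_G}-\frac{\lambda^2}2\sum_ia_{ii}^2(\mathbb E\xi_i^4-3\sigma_i^4)\Big|
\le C_\theta|\lambda|^3K^2\|A\|_{2,\infty}\,v+\frac{2|\lambda|^3\|A\|}{1-b}\sum_ia_{ii}^2m_i^2 .$$

For diagonal-free $A$, the two logarithmic Laplace transforms therefore agree up to a *relative* error $C_\theta K^2|\lambda|\|A\|_{2,\infty}$, whatever the dimension and the variances. The range $b<1$ cannot be enlarged: for random signs and $K=1$, the Gaussian transform can be infinite at $b=1$. (For random signs, $\log\mathbb Ee^{\lambda Z}$ is an Ising free energy. See [11] for related work under a spectral condition.)

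**Corollary 5.** *Suppose that Assumption 1 holds.*

*(i) If $A$ is diagonal-free and $0<x\le v/(32K^4\|A\|^2)$, then with probability at least $1-e^{-x}$,*
$$Z\le2\|D_\sigma AD_\sigma\|_F\sqrt x+\max\big(2\|D_\sigma AD_\sigma\|,\ CK^2\|A\|_{2,\infty}\big)\,x .$$

*(ii) Along any sequence of $(A,\boldsymbol\xi,K,x)$ with $v=O(\operatorname{Var}Z)$, $x\to\infty$ and $xK^4\|A\|^2/v\to0$,*
$$\log\mathbb P\big(Z>\sqrt{2x\operatorname{Var}Z}\big)\sim-x .$$

When the rows are small, part (i) is exactly the Gaussian bound of Proposition 1. Part (ii) shows that the factor $\sqrt2$ in Theorem 3 is optimal.

The factor $2$ in front of $K^2\|A\|$ is optimal too. Take random signs, $K=1$ and $A=(\mathbf 1\mathbf 1^T-I)/n$. Then $v\to2$, $\|A\|\to1$ and $\|A\|_{2,\infty}\to0$. Meanwhile $Z$ converges in law to $\chi_1^2-1$, whose upper $e^{-x}$-quantile is asymptotic to $2x$.

The first error term in Theorem 4 has the right order. Indeed, for $n=2$, diagonal-free $A$ and centered Bernoulli$(1/4)$ variables, $\mathbb EZ^3=8a_{12}^3m_1m_2$ while $\mathbb EZ_G^3=0$.

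We have not computed $C_0$, and we do not know whether the row norm can be removed from Theorem 3 in general. The following bounds are fully explicit.

**Proposition 6.** *Under Assumption 1, each of the following holds with probability at least $1-e^{-x}$.*

*(i) If $A$ is diagonal-free and $\tilde\sigma_i^2=\sigma_i^2+m_i^2/(2K^2\sigma_i^2)$, then $Z\le2\|D_{\tilde\sigma}AD_{\tilde\sigma}\|_F\sqrt x+2K^2\|A\|x$.*

*(ii) For every $A$, $Z\le3\sqrt{vx}+5K^2\|A\|x$.*

By (i), the row norm can be removed when the diagonal and the third moments vanish. Part (ii) improves both terms of Proposition 2 for every $A$.

The proof in [1] uses decoupling, which loses constant factors. We use instead the Gibbs variational formula and the chain rule for entropy, as in Marton's transportation method [10]. We subtract martingale differences before paying a quadratic cost, a device related to weak transport [6]. A preliminary rough bound uses coordinatewise Gaussian replacement with the diagonal absorbed into each coordinate, as in [13].

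## 2. Proofs of Theorems 3 and 4 and their consequences

The one-dimensional estimates used here are proved in Section 3. We scale so that $K=1$, and order the coordinates so that $1\ge\sigma_1\ge\dots\ge\sigma_n$. For $\lambda\neq0$ put $B=2\lambda A=(b_{ij})$, $b=\|B\|$ and $\rho=\|B\|_{2,\infty}$. We always assume $b<1$. Set
$$\psi=\log\mathbb Ee^{\lambda Z},\qquad\psi_G=\log\mathbb Ee^{\lambda Z_G},\qquad
w=\frac{\lambda^2v}2=\frac14\sum_{i\ne j}b_{ij}^2\sigma_i^2\sigma_j^2+\frac18\sum_ib_{ii}^2\sigma_i^2 .$$
Let
$$\ell=-\log(1-b)-b,\qquad\kappa(b)=\frac{2\ell}{b^2}=\sum_{k\ge0}\frac{2b^k}{k+2}.$$
If $M$ is symmetric and $\|M\|\le b$, expanding the logarithm at each eigenvalue gives
$$0\le-\tfrac12\log\det(I-M)-\tfrac12\operatorname{tr}M\le\tfrac14\kappa(b)\|M\|_F^2.\tag{1}$$
For $M=D_\sigma BD_\sigma$, the middle expression is $\psi_G$.

By Markov's inequality, $\mathbb P(Z>(\psi+x)/\lambda)\le e^{-x}$ for $\lambda>0$. Moreover, for any $c>0$,
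$$\psi\le\frac{v\lambda^2}{2(1-c\lambda)}\ \text{ at }\ \frac1\lambda=c+\sqrt{\frac v{2x}}
\quad\Longrightarrow\quad\frac{\psi+x}\lambda\le\sqrt{2vx}+cx.\tag{2}$$

We begin with a rough bound. It matters that its exponent $3/4$ is less than $1$.

**Proposition 7.** $0\le\psi\le Cw(1-b)^{-3/4}$.

*Proof.* The lower bound is Jensen's inequality. Take $(p_i,q_i)$ from Lemma 9. Let $\delta_i\sim\mathrm{Bernoulli}(p_i)$ and $g_i\sim N(0,1)$ be independent, and put $\zeta_i=\delta_ig_i\sqrt{q_i/(1-q_ib_{ii})}$. Write
$$\lambda Z=\sum_{i<j}b_{ij}\xi_i\xi_j+\tfrac12\sum_ib_{ii}(\xi_i^2-\sigma_i^2).$$
Applying Lemma 9 to each coordinate in turn, conditionally on the others, gives
$$e^\psi\le\exp\Big(C\sum_ib_{ii}^2\sigma_i^2\Big)\,\mathbb E\exp\Big(\sum_{i<j}b_{ij}\zeta_i\zeta_j\Big).$$
Let $M_{ij}=\delta_i\delta_j\sqrt{q_iq_j}\,b_{ij}$, so that $\|M\|\le b$. The expectation over $g$ equals $\det(I-M)^{-1/2}\prod_i(1-M_{ii})^{1/2}$. By (1), this is at most
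$$\exp\big(\tfrac14\kappa(b)\|M\|_F^2\big)=\prod_{i<j}\big(e^{\ell q_iq_j\delta_i\delta_j}\big)^{\omega_{ij}}\prod_i\big(e^{\ell q_i^2\delta_i/2}\big)^{\omega_{ii}},\qquad\omega_{ij}=\frac{b_{ij}^2}{b^2}.$$

Finner's inequality [5] states that $\mathbb E\prod_SF_S^{\omega_S}\le\prod_S(\mathbb EF_S)^{\omega_S}$ whenever each $F_S\ge0$ depends only on the independent variables indexed by $S$, and the weights $\omega_S\ge0$ satisfy $\sum_{S\ni i}\omega_S\le1$ for all $i$. Here $\sum_j\omega_{ij}\le1$, so
$$\psi\le C\sum_ib_{ii}^2\sigma_i^2+\sum_{i<j}\omega_{ij}\log\big(1+p_ip_j(e^{\ell q_iq_j}-1)\big)+\sum_i\omega_{ii}p_i(e^{\ell/2}-1).\tag{3}$$
Either $q_iq_j\le3/4$, or $p_i=p_j=q_i=q_j=1$ and the logarithm equals $\ell$. In both cases the logarithm is at most $\frac43p_ip_j(e^{3\ell/4}-1)$. We conclude using $p_i\le C\sigma_i^2$ and $e^{3\ell/4}-1\le Cb^2(1-b)^{-3/4}$. ∎

*Proof of Theorem 4.* In the present notation, the claim is
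$$\Big|\psi-\psi_G-\frac18\sum_ib_{ii}^2(\mathbb E\xi_i^4-3\sigma_i^4)\Big|\le C_\theta\rho w+\frac b{4(1-b)}\sum_ib_{ii}^2m_i^2.\tag{4}$$
By Proposition 7 and (1), the left side is at most $C_\theta w$. We may therefore assume that $\rho$ is smaller than any prescribed positive number depending only on $\theta$. Put $\eta=1-\theta$ and $r_i=\sum_jb_{ij}^2\sigma_j^2\le\rho^2$, and note that
$$\sum_i\sigma_i^2(b_{ii}^2+r_i)\le16w.\tag{5}$$

**Step 1: Gaussian elimination.** For $0\le j\le n$, let $D_j=\mathrm{diag}(\sigma_k\mathbf 1_{k>j})$ and
$$R_j=B(I-D_j^2B)^{-1}=B+BD_j(I-D_jBD_j)^{-1}D_jB .$$
These matrices are symmetric, $R_n=B$, and
$$0\le(R_j)_{ii}-b_{ii}\le\eta^{-1}\sum_{k>j}b_{ik}^2\sigma_k^2.\tag{6}$$
Set $c_{ij}=(R_j)_{ij}$ and $s_i=c_{ii}$. By (6),
$$|s_i|\le\rho/\eta,\qquad|s_i^2-b_{ii}^2|\le C_\theta\rho r_i.\tag{7}$$
We take $\rho$ small enough that $|s_i|\le\tau_0\le1/8$, where $\tau_0$ is given by Lemma 10.

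The factorization $I-D_{j-1}^2B=(I-\sigma_j^2e_je_j^TR_j)(I-D_j^2B)$ yields
$$\det(I-D_\sigma BD_\sigma)=\prod_j(1-\sigma_j^2s_j),\qquad
(R_{j-1})_{ii}-(R_j)_{ii}=\frac{\sigma_j^2c_{ij}^2}{1-\sigma_j^2s_j}.\tag{8}$$
Summing the second identity over $j>l$ and using (6), we get
$$\sum_{j>l}\sigma_j^2c_{ij}^2\le\frac2\eta\sum_{j>l}\sigma_j^2b_{ij}^2\qquad(0\le l<n).$$
The sequence $\sigma_j^{-2}$ is nondecreasing, so it is a nonnegative combination of the sequences $\mathbf 1_{j>l}$. Hence
$$\sum_j\sigma_j^2c_{ij}^2\le\frac{2r_i}\eta,\qquad\sum_jc_{ij}^2\le\frac{2\rho^2}\eta.\tag{9}$$
Finally, the vectors $U_j=(I-D_j^2B)^{-1}e_j$ satisfy
$$(BU_j)_i=c_{ij},\qquad U_j=e_j+\sum_{i>j}\sigma_i^2c_{ij}e_i.\tag{10}$$

**Step 2: reduction to one coordinate.** Let $\mu=\bigotimes\mu_i$ be the law of $\boldsymbol\xi$, and let $H$ denote relative entropy. Let $X\sim\nu$ have finite second moments, with $H(\nu|\mu)<\infty$. The Gibbs variational formula gives
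$$\log\mathbb Ee^{\boldsymbol\xi^TB\boldsymbol\xi/2}\ \ge\ \Phi(\nu):=\tfrac12\mathbb E[X^TBX]-H(\nu|\mu).\tag{11}$$
Equality holds for $d\nu\propto e^{u^TBu/2}d\mu(u)$. This law has finite entropy and second moments, because $\mathbb Ee^{3\xi_i^2/4}<\infty$.

Let $\nu_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. The chain rule reads $H(\nu|\mu)=\sum_i\mathbb EH(\nu_i|\mu_i)$. Define recursively
$$h_i=\sum_{j<i}c_{ij}\epsilon_j,\qquad\epsilon_i=\epsilon(X_i),$$
where $\epsilon$ is the function that Lemma 10 associates with $(\mu_i,\nu_i,h_i,s_i)$. That function is given by an explicit formula in the conditional density, so $\epsilon_i$ is measurable. The $\epsilon_i$ are square-integrable martingale differences. In particular, $\mathbb Eh_i=\mathbb E[h_i\epsilon_i]=0$.

Put $W=\sum_j\epsilon_jU_j$ and $y=X-W$. By (10), $W_i=\epsilon_i+\sigma_i^2h_i$ and $(BW)_i=\sum_jc_{ij}\epsilon_j$. We use the identity $X^TBX=y^TBy+(2X-W)^TBW$. Since $\epsilon_j$ is orthogonal to $2X_i-W_i$ for $j>i$,
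$$\begin{aligned}
\tfrac12\mathbb E[X^TBX]-\tfrac12\mathbb E[y^TBy]
&=\sum_i\mathbb E\big[(X_i-\tfrac12\epsilon_i-\tfrac12\sigma_i^2h_i)(h_i+s_i\epsilon_i)\big]\\
&=\sum_i\mathbb E\big[h_iX_i+\tfrac{s_i}2X_i^2-\tfrac{s_i}2(X_i-\epsilon_i)^2-\tfrac12\sigma_i^2h_i^2\big].
\end{aligned}$$
Let $J_i,N_i,P_i,\mathcal E_i$ be the quantities of Lemma 10 for coordinate $i$. As $|y^TBy|\le b\sum_iy_i^2$, we obtain
$$\sum_i\mathbb E[J_i-bN_i]\le\Phi(\nu)\le\sum_i\mathbb E[J_i+bN_i].\tag{12}$$

**Step 3: summing the errors.** Since $\mathbb Eh_i=0$, the sum
$$T:=\sum_i\mathbb EP_i=\sum_i\Big(\frac{s_i\sigma_i^2}2+\frac{s_i^2}8\operatorname{Var}\xi_i^2\Big)$$
does not depend on $\nu$. For $\rho$ small enough, Lemma 11 and (9) give $\mathbb E[|h_i|^3e^{C_\theta h_i^2}]\le C_\theta'\rho r_i$. Together with (5) and (7), this shows that for every $\nu$,
$$\sum_i\mathbb E\mathcal E_i\le\mathcal R:=C_\theta\rho w+\frac b{4(1-b)}\sum_ib_{ii}^2m_i^2 .$$
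By (12) and Lemma 10(i), $\Phi(\nu)\le T+\mathcal R$ for every $\nu$.

For a lower bound, construct $\nu$ recursively by taking $\nu_i=\pi_{h_i,s_i}$, the law defined before Lemma 10. By (20), this $\nu$ has finite entropy and second moments. Then (12) and Lemma 10(ii) give $\Phi(\nu)\ge T-\mathcal R$. In view of (11),
$$\big|\log\mathbb Ee^{\boldsymbol\xi^TB\boldsymbol\xi/2}-T\big|\le\mathcal R .$$

On the Gaussian side, (8), (7) and (5) give
$$\Big|-\tfrac12\log\det(I-D_\sigma BD_\sigma)-\sum_i\Big(\frac{s_i\sigma_i^2}2+\frac{s_i^2\sigma_i^4}4\Big)\Big|\le C\sum_i\sigma_i^2|s_i|^3\le C_\theta\rho w .$$
The difference between $T$ and the sum on the left is $\frac18\sum_is_i^2(\mathbb E\xi_i^4-3\sigma_i^4)$. Since $|\mathbb E\xi_i^4-3\sigma_i^4|\le3\sigma_i^2$, (7) allows us to replace $s_i^2$ by $b_{ii}^2$ at a cost $C_\theta\rho w$. This proves (4). ∎

*Proof of Theorem 3.* Let $\lambda>0$ and $\beta=c\lambda=\max(b,C_0\rho/2)$. It suffices to show that
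$$\psi\le\frac w{1-\beta}\quad\text{whenever }\beta<1.\tag{13}$$
Indeed, the first tail bound then follows by taking $\lambda=t/(v+ct)$, and the second follows from (2).

By Proposition 7, there is an absolute $\theta<1$ such that $\psi\le w/(1-b)$ for $b\ge\theta$. Suppose now that $b\le\theta$. Combine (4) with (1) and the moment bounds (14):
$$\psi\le\frac{\kappa(b)}4\sum_{i\ne j}b_{ij}^2\sigma_i^2\sigma_j^2+\frac18\sum_i\Gamma_ib_{ii}^2\sigma_i^2+C_1\rho w,$$
where $C_1$ is absolute and
$$\Gamma_i=1+(2\kappa(b)-3)\sigma_i^2+\frac{2b}{1-b}\sigma_i^2(1-\sigma_i^2).$$
The series for $\kappa$ gives $\kappa(b)\le1+\frac23\frac b{1-b}$. It also gives
$$2\kappa(b)-3=-1+\sum_{k\ge1}\frac{4b^k}{k+2}\le\frac34\,\frac b{1-b},$$
because only three coefficients exceed $3/4$, by a total of $\frac7{12}+\frac14+\frac1{20}<1$. Consequently
$$\Gamma_i\le1+\Big(\frac{11}4\sigma_i^2-2\sigma_i^4\Big)\frac b{1-b}\le1+\frac{121}{128}\,\frac b{1-b}.$$
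So $\kappa(b)$ and all the $\Gamma_i$ are at most $\frac1{1-b}-\frac b{20}$. With $C_0=40C_1$,
$$\psi\le w\Big(\frac1{1-b}+\frac{\beta-b}{20}\Big)\le\frac w{1-\beta},$$
which is (13). ∎

*Proof of Corollary 5.* (i) Let $b'=\|D_\sigma BD_\sigma\|\le b\le1/2$. By (1) and (4),
$$\psi\le w\big(\kappa(b')+C\rho\big)\le w\Big(\frac1{1-b'}-\frac{b'}3+C\rho\Big)\le\frac w{1-\max(b',3C\rho)},$$
provided that the maximum is less than $1$. Apply (2) with $c=\max(2\|D_\sigma AD_\sigma\|,6C\|A\|_{2,\infty})$. The value of $\lambda$ used there satisfies $\lambda\le\sqrt{2x/v}\le1/(4\|A\|)$, so that $b\le1/2$ as required.

(ii) For $b\le1/2$ we have $|\psi_G-\frac14\|D_\sigma BD_\sigma\|_F^2|\le Cbw$. Hence (4) implies
$$\big|\psi-\tfrac12\lambda^2\operatorname{Var}Z\big|\le Cbw .$$
Taking $\lambda=t\sqrt{x/\operatorname{Var}Z}$ gives $\psi/x\to t^2/2$ for every real $t$. By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $Z/\sqrt{x\operatorname{Var}Z}$ satisfies a large deviation principle with speed $x$ and rate $u^2/2$. Apply it to the set $(\sqrt2,\infty)$. ∎

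*Proof of Proposition 6.* (i) When the diagonal vanishes, (16) can replace Lemma 9 in the proof of (3), with $p_i=\tilde\sigma_i^2$ and $q_i=1$. Since
$$e^\ell-1=\frac{e^{-b}-1+b}{1-b}\le\frac{b^2}{2(1-b)},$$
we get $\psi\le\lambda^2\|D_{\tilde\sigma}AD_{\tilde\sigma}\|_F^2/(1-b)$. Now use (2), with $2\|D_{\tilde\sigma}AD_{\tilde\sigma}\|_F^2$ in place of $v$.

(ii) Split $Z=Z_1+Z_2$ and $v=v_1+v_2$ into off-diagonal and diagonal parts, omitting a part that vanishes. Let $\psi_1,\psi_2$ be the logarithmic Laplace transforms of $Z_1,Z_2$. The off-diagonal part of $A$ has norm at most $2\|A\|$, and $\tilde\sigma_i^2\le\frac32\sigma_i^2$. For the diagonal part, expanding the exponential gives $\psi_2(\lambda)\le v_2\lambda^2/(2(1-\lambda\|A\|))$. So by the proof of (i) and by (2), there are $\lambda_1,\lambda_2>0$ with
$$\frac{\psi_1(\lambda_1)+x}{\lambda_1}\le\frac32\sqrt{2v_1x}+4\|A\|x,\qquad\frac{\psi_2(\lambda_2)+x}{\lambda_2}\le\sqrt{2v_2x}+\|A\|x .$$
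For $1/\lambda=1/\lambda_1+1/\lambda_2$, Hölder's inequality bounds $(\psi+x)/\lambda$ by the sum of these two quantities. That sum is at most $\sqrt{13vx/2}+5\|A\|x$. ∎

## 3. Technical lemmas: moment generating functions and entropy

In Lemmas 8–10, $\xi$ is a single centered variable satisfying Assumption 1 with $K=1$. Its law is $\mu$, its variance is $\sigma^2$, and $m=\mathbb E\xi^3$. We have
$$\sigma^4\le\mathbb E\xi^4\le\sigma^2\le1,\qquad\operatorname{Var}\xi^2\le\sigma^2(1-\sigma^2),\qquad m^2\le\sigma^4(1-\sigma^2).\tag{14}$$
The last bound is Cauchy–Schwarz applied to $m=\mathbb E[\xi(\xi^2-\sigma^2)]$. Summing the moment bounds also gives
$$\mathbb E[\xi^2e^{\gamma\xi^2}]\le\sigma^2(1-\gamma)^{-2},\qquad0\le\gamma<1.\tag{15}$$
We write
$$Y(u)=hu+\tfrac s2(u^2-\sigma^2),\qquad Y=Y(\xi),\qquad\Lambda(h,s)=\log\mathbb Ee^Y\ge0 .$$

**Lemma 8.** *Let $\tilde\sigma^2=\sigma^2+m^2/(2\sigma^2)$. Then $\tilde\sigma^2\le\min(1,\frac32\sigma^2)$, and for all real $t$,*
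$$\mathbb Ee^{t\xi}\le1+\tilde\sigma^2(e^{t^2/2}-1),\tag{16}$$
$$\mathbb Ee^{t\xi}\le e^{t^2/2}-\frac{(1-\sigma^2)t^2}4-\frac{\sigma^2t^4}{20}.\tag{17}$$

*Proof.* By (14), $\tilde\sigma^2\le\sigma^2(3-\sigma^2)/2$, which gives the first claim. Now expand $\mathbb Ee^{t\xi}$. For the cubic term use
$$\frac{mt^3}6\le\frac{m^2t^2}{4\sigma^2}+\frac{\sigma^2t^4}{36}.$$
For the higher odd terms use $2u^{2k+1}\le u^{2k}+u^{2k+2}$ with $u=t\xi$. The resulting coefficient of $t^4$ is at most
$$\sigma^2\Big(\frac1{24}+\frac1{240}+\frac1{36}\Big)\le\sigma^2\Big(\frac18-\frac1{20}\Big).$$
For $k\ge3$, the coefficient of $t^{2k}$ is at most
$$\sigma^2\frac{(k+2)\,k!}{2\,(2k)!}\le\frac{\sigma^2}{2^kk!}.$$
This last inequality is an equality at $k=3$ and follows by induction for larger $k$. Therefore
$$\mathbb Ee^{t\xi}\le1+\sigma^2(e^{t^2/2}-1)+\frac{m^2t^2}{4\sigma^2}-\frac{\sigma^2t^4}{20}.$$
Both (16) and (17) follow, using $t^2/2\le e^{t^2/2}-1$ and (14). ∎

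**Lemma 9.** *For $h\in\mathbb R$ and $|s|<1$,*
$$\mathbb Ee^Y\le1+C\sigma^2(h^2+s^2)e^{h^2/(3-2s)}.\tag{18}$$
*Moreover, there are $p\le\min(1,C\sigma^2)$ and $q$, with either $q=3/4$ or $p=q=1$, such that for all these $h$ and $s$,*
$$\mathbb Ee^Y\le e^{C\sigma^2s^2}\Big(1-p+p\exp\frac{qh^2}{2(1-qs)}\Big).$$

*Proof.* Young's inequality gives $Y\le\frac12+\frac{h^2}{3-2s}+\frac34\xi^2$. So (18) follows from $e^Y\le1+Y+\frac12Y^2e^{\max(Y,0)}$ and (15).

Let $F=\exp(h^2/(8/3-2s))$. Since $\frac1{8/3-2s}-\frac1{3-2s}\ge\frac1{70}$, we have $h^2e^{h^2/(3-2s)}\le70(F-1)$. Also $s^2e^{h^2/(3-2s)}\le s^2+F-1$. Thus, for an absolute constant $C_2$,
$$\mathbb Ee^Y\le1+C_2\sigma^2s^2+C_2\sigma^2(F-1).\tag{19}$$
If $C_2\sigma^2\le1$, take $p=C_2\sigma^2$ and $q=3/4$.

Suppose that $\sigma^2>1/C_2$, and take $p=q=1$. It suffices to prove that
$$\mathbb Ee^Y\le e^{h^2/(2-2s)}+Cs^2 .$$
By (19), $\mathbb Ee^Y\le(1+C_2)F$. Since $\frac1{2-2s}-\frac1{8/3-2s}\ge\frac1{28}$, the claim holds when $|h|$ exceeds an absolute constant $h_0$.

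For $|h|\le h_0$, a Taylor expansion in $s$, Cauchy–Schwarz and (14) give
$$\mathbb Ee^Y\le\mathbb Ee^{h\xi}+\tfrac s2\mathbb E[(\xi^2-\sigma^2)(e^{h\xi}-1)]+Cs^2\le\mathbb Ee^{h\xi}+C|sh|\sqrt{1-\sigma^2}+Cs^2 .$$
In this range, $e^{h^2/2}\le e^{h^2/(2-2s)}+C|s|h^2$. So (17) yields
$$\mathbb Ee^Y-e^{h^2/(2-2s)}\le\Big(C|sh|\sqrt{1-\sigma^2}-\frac{(1-\sigma^2)h^2}4\Big)+\Big(C|s|h^2-\frac{h^4}{20C_2}\Big)+Cs^2 .$$
Each bracket is at most an absolute multiple of $s^2$. ∎

Given $\tau_0\in(0,1/8]$ and $|s|\le\tau_0$, define
$$d\pi_{h,s}=e^{Y(u)-\Lambda(h,s)}\,d\mu(u)\ \text{ if }|h|\le\tau_0,\qquad\pi_{h,s}=\mu\ \text{ if }|h|>\tau_0 .$$
In both cases,
$$\frac{d\pi_{h,s}}{d\mu}(u)\le\exp\big(1+|u|+u^2/16\big).\tag{20}$$

**Lemma 10.** *For each $\theta\in(0,1)$ there is $\tau_0\in(0,1/8]$, depending only on $\theta$, with the following property. Let $0\le b\le\theta$, $|s|\le\tau_0$ and $h\in\mathbb R$. To each law $\nu$ with $H(\nu|\mu)<\infty$ one can associate a function $\epsilon$ such that*
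$$\int\epsilon\,d\nu=0,\qquad\int\epsilon^2e^{\epsilon^2/32}\,d\nu\le C\sigma^2,\tag{21}$$
*and such that, with $z(u)=u-\epsilon(u)$, the quantities*
$$J=\int\Big(hu+\frac s2u^2-\frac s2z^2\Big)d\nu-\frac{\sigma^2h^2}2-H(\nu|\mu),\qquad N=\frac12\int(z-\sigma^2h)^2d\nu,$$
$$P=\frac{s\sigma^2}2+\frac{hsm}2+\frac{s^2}8\operatorname{Var}\xi^2,\qquad\mathcal E=\frac{b\,s^2m^2}{4(1-b)}+C_\theta\sigma^2\big(|s|^3+|h|^3e^{C_\theta h^2}\big)$$
*satisfy:*

*(i) $J+bN\le P+\mathcal E$ for every such $\nu$;*

*(ii) $J-bN\ge P-\mathcal E$ for $\nu=\pi_{h,s}$.*

*Proof.* Put $\eta=1-\theta$ and require $\tau_0\le\eta/16$. Write $\pi=\pi_{h,s}$, let $\bar u$ be its mean, and set $\tau=|h|+|s|$. Note that $H(\nu|\mu)<\infty$ implies that $\nu$ has a finite second moment, and hence that $H(\nu|\pi)<\infty$.

**Step 1: the law $\pi$.** Suppose that $|h|\le\tau_0$. We have $|Y|\le\tau(|\xi|+\xi^2+\sigma^2)$, so Taylor's formula and (15) give
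$$\Lambda(h,s)=\tfrac12\mathbb EY^2+O(\sigma^2\tau^3),\qquad\bar u=\sigma^2h+\tfrac12sm+O(\sigma^2\tau^2),\tag{22}$$
with absolute implied constants. We claim that, if $\tau_0$ is small enough, then
$$\log\int e^{t(u-\bar u)}d\pi\le\frac{\varsigma t^2}2\quad\text{for all real }t,\tag{23}$$
where $\varsigma=1+\eta/8$. The left side equals $\Lambda(h+t,s)-\Lambda(h,s)-t\bar u$.

For $|h'|\le1$,
$$\partial_1^2\Lambda(h',s)\le\mathbb E\big[\xi^2e^{h'\xi+s(\xi^2-\sigma^2)/2}\big]\le1+C(|h'|+|s|).$$
So there is $t_0=t_0(\theta)>0$ such that (23) holds for $|t|\le t_0$, provided that $\tau_0\le t_0$.

For the other values of $t$, write $e^{|s|\xi^2/2}=\mathbb E_ge^{\sqrt{|s|}\,g\xi}$ with $g\sim N(0,1)$. Then (17) gives
$$\Lambda(h+t,s)\le\frac{|s|}2-\frac12\log(1-|s|)+\frac{(h+t)^2}{2(1-|s|)}.$$
The left side of (23) is therefore at most $t^2/2+C\tau_0(1+t^2)$. This proves (23) for $|t|>t_0$ once $\tau_0$ is small enough.

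If $|h|>\tau_0$, then $\pi=\mu$ and $\bar u=0$. In that case (17) gives (23) with $\varsigma=1$.

**Step 2: the function $\epsilon$.** Let $f=d\nu/d\pi$ and
$$\Omega=\{u:\ \log f(u)\le1+(u-\bar u)^2/2\},\qquad\epsilon(u)=(u-u_\Omega)\mathbf 1_\Omega(u).$$
Here $u_\Omega$ is the mean of $\nu(\cdot\,|\,\Omega)$, or $0$ if $\nu(\Omega)=0$. Clearly $\int\epsilon\,d\nu=0$.

The function $\Theta(u)=u^2e^{u^2/32}$ is even and convex, so $\Theta(u-u_\Omega)\le\frac12\Theta(2u)+\frac12\Theta(2u_\Omega)$. By Jensen's inequality, (20) and (15),
$$\int\Theta(\epsilon)\,d\nu\le\int_\Omega\Theta(2u)\,d\nu\le\int\Theta(2u)e^{1+(u-\bar u)^2/2}d\pi\le C\,\mathbb E[\xi^2e^{3\xi^2/4}]\le C\sigma^2 .$$
We used $|\bar u|\le C$ and $\frac18+\frac12+\frac1{16}<\frac34$. This proves (21).

By (23) and the variational formula, any law with mean $u'$ has entropy at least $(u'-\bar u)^2/(2\varsigma)$ relative to $\pi$. Applying this to $\nu(\cdot\,|\,\Omega)$ gives
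$$\frac{\nu(\Omega)(u_\Omega-\bar u)^2}{2\varsigma}\le\int_\Omega\log f\,d\nu-\nu(\Omega)\log\nu(\Omega)\le\int_\Omega\log f\,d\nu+\nu(\Omega^c).$$
On the complement, the definition of $\Omega$ gives
$$\int_{\Omega^c}\frac{(u-\bar u)^2}{2\varsigma}\,d\nu\le\int_{\Omega^c}\log f\,d\nu-\nu(\Omega^c).$$
Now $z=u_\Omega$ on $\Omega$ and $z=u$ elsewhere. Adding the two bounds yields
$$a^2:=\int(z-\bar u)^2d\nu\le2\varsigma H(\nu|\pi),\tag{24}$$
where we take $a\ge0$.

**Step 3: the case $|h|\le\tau_0$.** By the definition of $\pi$,
$$J=\frac{s\sigma^2}2+\Lambda(h,s)-\frac{\sigma^2h^2}2-H(\nu|\pi)-\frac s2\int z^2d\nu .$$
Since $\int z^2d\nu\le2a^2+2\bar u^2$, (22) implies
$$|J-P+H(\nu|\pi)|\le|s|a^2+C\sigma^2\tau^3.\tag{25}$$
Put $\Delta=|\bar u-\sigma^2h|$. Then $N\le\frac12(a+\Delta)^2$, and (22) gives $\Delta^2\le\frac14s^2m^2+C\sigma^2\tau^3$.

Let $\alpha=1-\eta/4$. By (24), $H(\nu|\pi)-|s|a^2\ge\alpha a^2/2$. Also $\alpha-b\ge\frac34(1-b)$. Therefore
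$$J+bN-P-C\sigma^2\tau^3\le\frac b2(a+\Delta)^2-\frac\alpha2a^2\le\frac{\alpha b\,\Delta^2}{2(\alpha-b)}\le\frac{b\,\Delta^2}{1-b},$$
which proves (i).

If $\nu=\pi$, then $\Omega=\mathbb R$, $a=0$ and $N=\Delta^2/2$. So (ii) follows from (25).

**Step 4: the case $|h|>\tau_0$.** Here $|s|\le|h|$ and $h^2\le|h|^3/\tau_0$, while $|P-s\sigma^2/2|\le C\sigma^2h^2$. It therefore suffices to compare $J\pm bN$ with $s\sigma^2/2$, up to an error $C_\theta\sigma^2h^2e^{C_\theta h^2}$.

Since $b+|s|\le1-15\eta/16$, Young's inequality and (24) with $\varsigma=1$ give
$$\frac{|s|}2a^2+\frac b2(a+\sigma^2|h|)^2\le\Big(1-\frac\eta2\Big)H(\nu|\mu)+C_\theta\sigma^2h^2 .$$
By the variational formula,
$$J+bN-\frac{s\sigma^2}2\le\int Y\,d\nu-\frac\eta2H(\nu|\mu)+C_\theta\sigma^2h^2\le\frac\eta2\Lambda\Big(\frac{2h}\eta,\frac{2s}\eta\Big)+C_\theta\sigma^2h^2 .$$
Now (18) proves (i).

If $\nu=\pi=\mu$, then $z=0$ and $J-bN\ge s\sigma^2/2-\sigma^2h^2$. This proves (ii). ∎

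**Lemma 11.** *Let $(\epsilon_j)$ be martingale differences that satisfy (21) conditionally on the past, with deterministic parameters $\sigma_j\le1$. Let $h=\sum_jc_j\epsilon_j$, with deterministic coefficients such that $\sum_jc_j^2\le\bar\rho^2$. Then, for an absolute constant $L$,*
$$\mathbb E\big[|h|^3e^{h^2/(16L\bar\rho^2)}\big]\le C\bar\rho\sum_jc_j^2\sigma_j^2 .$$

*Proof.* We have $|t\epsilon_j|\le8t^2+\epsilon_j^2/32$. By Taylor's formula and (21), the conditional expectation of $e^{t\epsilon_j}$ is at most
$$1+C\sigma_j^2t^2e^{8t^2}\le1+\sigma_j^2(e^{Lt^2}-1),\qquad L=8+C .$$
Put $\omega_j=c_j^2/\bar\rho^2$, $S=\sum_j\omega_j\sigma_j^2$ and $u=L\bar\rho^2t^2$. Successive conditioning, Jensen's inequality and the weighted arithmetic–geometric mean inequality give
$$\mathbb Ee^{th}\le\prod_j\big(1+\sigma_j^2(e^{\omega_ju}-1)\big)\le\prod_j\big(1+\sigma_j^2(e^u-1)\big)^{\omega_j}\le1+S(e^u-1).$$
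Substitute $t=g/(2\bar\rho\sqrt L)$ and average over an independent $g\sim N(0,1)$. This gives
$$\mathbb Ee^{h^2/(8L\bar\rho^2)}-1\le(\sqrt2-1)S .$$
To finish, apply $|y|^3e^{y^2/2}\le C(e^{y^2}-1)$ with $y=h/(\bar\rho\sqrt{8L})$. ∎
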